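# Moment and Tail Bounds for Resource Allocation with Independent Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** When packets are lost, the weighted gradient descent for resource allocation drifts away from the budget constraint. Vizuete, Frasca and Panteley bounded the mean square of this drift for strongly convex piecewise quadratic costs. For the same model of independent losses and a feasible initial state, we treat all smooth convex costs for which an optimal allocation exists. We bound the moment of each real order $r\ge2$ under an explicit step-size condition that depends on $r$, and we obtain tail bounds that hold along the whole trajectory. The constant is asymptotically optimal on every instance as the step-size vanishes. On a family of stars, the step-size condition is exact for $r=2$ and asymptotically exact for $r>2$. Under an additional condition on the degrees, the tails are exponential. Under the condition for $r=2$, we also bound the mean square from both sides and prove a bound on the expected cost that vanishes with the loss probability.

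**Keywords:** Distributed optimization, resource allocation, packet loss, gradient descent, moment inequalities, concentration.

## 1. INTRODUCTION

In a resource allocation problem, a group of agents must share a fixed budget at the least total cost. The weighted gradient descent of (Xiao and Boyd, 2006) does this without a coordinator: neighbors compare their marginal costs and adjust their shares by opposite amounts, so that the total never changes.

If a message is lost in one direction only, one of the two adjustments is missing. Feasibility can be retained by keeping the active links symmetric (Doostmohammadian et al., 2022), but otherwise the total becomes random. For linear consensus, the variance of this drift was studied in (Fagnani and Zampieri, 2009; Preciado et al., 2010) and its concentration in (Vanka et al., 2009). Mean square bounds that do not involve the speed of convergence were obtained in (Frasca and Hendrickx, 2013a,b). The closest work to ours is (Vizuete et al., 2022), which gives such a bound for resource allocation with strongly convex piecewise quadratic costs.

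A mean square bound gives only weak control of large violations, which are the ones that determine the reserve a system needs. Moreover, packet losses act as multiplicative noise, and such noise can produce power-law tails (Kesten, 1973), including in averaging networks (Wang and Elia, 2012). For linear stochastic approximation with a stable mean matrix, it is known that bounding higher moments can require smaller step-sizes (Durmus et al., 2021). That analysis relies on a contraction of the mean dynamics. Here the dynamics is nonlinear, and nothing pulls the total back to the budget.

Our main result, Theorem 1, bounds the moment of order $r\ge2$ of the violation for smooth convex costs, under a step-size condition that depends on $r$. Its case $r=2$ contains the main theorem of (Vizuete et al., 2022). Next, we prove a Bernstein inequality when the step-size is also small with respect to the degrees. We then relate the violation to the expected cost, which sharpens the mean square bound and answers a question of (Vizuete et al., 2022) on the conservatism of their cost bound. Last, we examine the tightness of the constant and of the step-size condition.

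## 2. PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e_i$ for the canonical basis vectors, and $\mathbf 1$ for the all-ones vector. For a random vector $X$, we let $\|X\|_r=(\mathbb E\|X\|^r)^{1/r}$.

### 2.1 Resource Allocation Problem

For $n\ge2$ agents and a budget $b$, consider

$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad \mathbf 1^Tx=b. \tag{1}$$

**Assumption 1.** Each $f_i$ is convex and differentiable, and $f_i'$ is $\beta_i$-Lipschitz, with $\beta_i\ge0$ and $\beta:=\max_i\beta_i>0$. Problem (1) has a minimizer $x^*$. The initial state $x_0$ is deterministic and satisfies $\mathbf 1^Tx_0=b$.

By optimality, $\nabla f(x^*)=\zeta\mathbf 1$ for some $\zeta\in\mathbb R$. We set $f^*=f(x^*)$ and $\Delta=f(x_0)-f^*$. We suppose $\Delta>0$, since otherwise the algorithm below never moves. We denote by $\alpha\ge0$ a common strong convexity constant of the $f_i$. The value $\alpha=0$ is always allowed.

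The communication graph is undirected, connected and without self-loops, with edge set $E$ and degrees $d_i$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Sums over $\{i,j\}$ count each edge once. Let $B=\operatorname{diag}(\beta_1,\dots,\beta_n)$ and

$$\Lambda=\|B^{1/2}LB^{1/2}\|=\|L^{1/2}BL^{1/2}\|.$$

Then $\Lambda\le\beta\lambda_n$ and $LBL\preceq\Lambda L$.

### 2.2 Packet Losses

For each ordered pair $(i,j)\in E$, let $\gamma_t^{ij}$ equal $1$ if agent $i$ receives the packet of agent $j$ at time $t$, and $0$ otherwise. These variables are independent, with $\mathbb P(\gamma_t^{ij}=1)=p\in(0,1)$. We write $q=1-p$. The algorithm with step-size $h>0$ is

$$x_{t+1}=x_t-hL_t\nabla f(x_t),\qquad (L_tv)_i=\sum_{j:(i,j)\in E}\gamma_t^{ij}(v_i-v_j). \tag{2}$$

Let $\mathcal F_t$ be generated by the losses before time $t$, and let $H_t=\mathbf 1^Tx_t-b$ be the constraint violation. The metrics introduced in (Vizuete et al., 2022) are

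$$J_{\rm constr}=\limsup_{t\to\infty}\mathbb E[H_t^2],\qquad J_{\rm funct}=\limsup_{t\to\infty}\mathbb E[f(x_t)]-f^*.$$

For piecewise quadratic costs with $\alpha>0$, and for $\eta:=2-h\beta(p\lambda_n+2q)>0$, Theorems 1 and 2 of that paper state that

$$J_{\rm constr}\le\frac{4hq}{\eta}\Delta,\qquad J_{\rm funct}\le\Big(1-\frac{\eta}{2-h\alpha p\lambda_2}\Big)\Delta. \tag{3}$$

Their proofs use the identity $\mathbb E[\nabla f(x_t)]=\nabla f(\mathbb E[x_t])$, which holds for quadratic costs but can fail for piecewise quadratic ones. We avoid it by working with

$$V_t=f(x_t)-f^*-\zeta H_t,\qquad g_t=\nabla f(x_t)-\zeta\mathbf 1,\qquad Q_t=g_t^TLg_t=\sum_{\{i,j\}}(g_{t,i}-g_{t,j})^2.$$

Define $F_i(s)=f_i(s)-f_i(x_i^*)-\zeta(s-x_i^*)$, which is nonnegative by convexity. Then $V_t=\sum_iF_i(x_{t,i})\ge0$, $V_0=\Delta$ and $g_{t,i}=F_i'(x_{t,i})$. Since $0\le F_i(x_{t,i}+s)\le F_i(x_{t,i})+g_{t,i}s+\beta_is^2/2$ for all $s$, we also have

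$$g_{t,i}^2\le2\beta_iF_i(x_{t,i}). \tag{4}$$

## 3. CONSTRAINT VIOLATION

### 3.1 Moments and Tails

For a real number $r\ge2$, define

$$\omega_r=\max_{(i,j)\in E}\big((r-1)\beta_i+\beta_j\big),\qquad q_r=q\,e^{4(r-2)h\beta},\qquad \eta_r=2-h(p\Lambda+q_r\omega_r),$$

where the maximum runs over both orientations of each edge. Note that $\omega_r\le r\beta$.

**Theorem 1.** *Let Assumption 1 hold, let $r\ge2$, and suppose that $\eta_r>0$. This is the case in particular if $h\beta(p\lambda_n+rq_r)<2$. Set*

$$C_r=\sqrt{\frac{4(r-1)hq_r\Delta}{\eta_r}}+\frac{8(r-2)h\sqrt{\beta\Delta}}{\eta_r}. \tag{5}$$

*Then algorithm (2) satisfies*

$$\|\mu+H_t\|_r^2\le\mu^2+C_r^2\qquad\text{for all }\mu\in\mathbb R,\ t\ge0. \tag{6}$$

*In particular, $\sup_t\|H_t\|_r\le C_r$. Moreover, for every $s>0$ and each choice of sign,*

$$\mathbb P\Big(\sup_{t\ge0}\pm H_t\ge s\Big)\le\Big(1+\frac{s^2}{C_r^2}\Big)^{-r/2}. \tag{7}$$

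The proof uses two lemmas. The first adapts the second-order computations of (Frasca and Hendrickx, 2013a; Vizuete et al., 2022) to $V_t$ and to individual constants $\beta_i$.

**Lemma 1.** *Under Assumption 1, $H_t$ is a martingale with $H_0=0$. With $\bar\eta=2-h\alpha(p\lambda_2+2q)$, we have*

$$\mathbb E[(H_{t+1}-H_t)^2\mid\mathcal F_t]=2h^2pq\,Q_t, \tag{8}$$

$$\tfrac12hp\,\eta_2Q_t\le V_t-\mathbb E[V_{t+1}\mid\mathcal F_t]\le\tfrac12hp\,\bar\eta\,Q_t. \tag{9}$$

**Proof.** We condition on $\mathcal F_t$ and omit the index $t$. The variables $\xi^{ij}=\gamma^{ij}-p$ are independent and centered, with variance $pq$. The increment $\delta=x_{t+1}-x_t$ is

$$\delta=-hpLg+h\sum_{\{i,j\}}(g_i-g_j)(\xi^{ji}e_j-\xi^{ij}e_i). \tag{10}$$

Multiplying by $\mathbf 1^T$ gives the martingale property and (8). From (10) we also get $\mathbb E[g^T\delta]=-hpQ$ and

$$\mathbb E[\delta^TB\delta]=h^2p^2g^TLBLg+h^2pq\sum_{\{i,j\}}(\beta_i+\beta_j)(g_i-g_j)^2\le h^2p(p\Lambda+q\omega_2)Q.$$

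The same computation with the identity in place of $B$ gives

$$h^2p(p\lambda_2+2q)Q\le\mathbb E\|\delta\|^2\le h^2p(p\lambda_n+2q)Q. \tag{11}$$

Inequality (9) follows by taking expectations in

$$\tfrac\alpha2\|\delta\|^2\le V_{t+1}-V_t-g^T\delta\le\tfrac12\delta^TB\delta. \tag{12}$$

$\square$

The second lemma is in the spirit of the hypercontractive inequality of (Bonami, 1970) and of the martingale inequalities of (Pinelis, 1994; Ricard and Xu, 2016). Inequalities of this kind were applied to random matrix products in (Huang et al., 2022; Durmus et al., 2021). We need a version in which $r-2$ multiplies the norm of each covariance matrix rather than its trace.

**Lemma 2.** *Let $r\ge2$ and $R,\rho>0$. Let $y$ be a fixed vector, and let $w_1,\dots,w_m$ be independent centered random vectors with $\|w_k\|\le\rho R$. Put $\tau_k=\mathbb E\|w_k\|^2+(r-2)\|\mathbb E[w_kw_k^T]\|$. If*

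$$\|y\|^2+(1+2\rho)^{r-2}\sum_k\tau_k\le R^2,$$

*then $\|y+\sum_kw_k\|_r\le R$.*

**Proof.** By scaling, take $R=1$. Given vectors $v,w$, write $v=\|v\|\hat v$ with $\|\hat v\|=1$, and let $\sigma=\hat v^Tw$. Then $\|v+w\|^2=(\|v\|+\sigma)^2+\|w\|^2-\sigma^2$. Convexity of $s\mapsto s^{r/2}$ gives

$$\|v+w\|^r\le\big|\|v\|+\sigma\big|^r+\tfrac r2\|v+w\|^{r-2}(\|w\|^2-\sigma^2).$$

Expanding the first term to second order in $\sigma$ with the Lagrange remainder, we obtain

$$\|v+w\|^r\le\|v\|^r+r\|v\|^{r-1}\sigma+\tfrac r2(\|v\|+\|w\|)^{r-2}\big(\|w\|^2+(r-2)\sigma^2\big).$$

Let $S_k=y+w_1+\dots+w_k$ and $N_k=\|S_k\|_r$. Apply the last inequality with $v=S_{k-1}$ and $w=w_k$. The linear term has mean zero, so

$$N_k^r\le N_{k-1}^r+\tfrac r2\tau_k\,\mathbb E\big[(\|S_{k-1}\|+\rho)^{r-2}\big]\le N_{k-1}^r+\tfrac r2\tau_k(N_{k-1}+\rho)^{r-2},$$

by the inequalities of Hölder and Minkowski.

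The function $\Psi(a)=\frac2r\int_0^a(u^{1/r}+\rho)^{2-r}du$ is concave and strictly increasing. Hence $\Psi(N_k^r)\le\Psi(N_{k-1}^r)+\tau_k$, and therefore $\Psi(N_m^r)\le\Psi(\|y\|^r)+\sum_k\tau_k$. On the other hand, the substitution $u=s^{r/2}$ gives

$$\begin{aligned}
\Psi(1)-\Psi(\|y\|^r)&=\int_{\|y\|^2}^1\Big(1+\frac\rho{\sqrt s}\Big)^{2-r}ds\\
&\ge(1-\|y\|^2)\int_0^1\Big(1+\frac\rho{\sqrt s}\Big)^{2-r}ds\\
&\ge(1-\|y\|^2)(1+2\rho)^{2-r}\ \ge\ \sum_k\tau_k.
\end{aligned}$$

The first inequality holds because the integrand is nondecreasing. The second is Jensen's inequality with $\int_0^1s^{-1/2}ds=2$. Thus $\Psi(N_m^r)\le\Psi(1)$, that is, $N_m\le1$. $\square$

**Proof of Theorem 1.** Fix $\mu\in\mathbb R$ and set

$$\theta=\frac{\sqrt{2\Delta}}{C_r},\qquad\rho=2h\beta+h\theta\sqrt{2\beta},\qquad W_t=\theta^2(\mu+H_t)^2+2V_t.$$

For linear consensus, a quadratic function of this form was shown to be a supermartingale in (Frasca and Hendrickx, 2013b). We prove that, with our choice of $\theta$, the power $W_t^{r/2}$ is a supermartingale.

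*Step 1: the choice of $\theta$.* We claim that

$$(1+2\rho)^{r-2}\,hq\,\big(2(r-1)\theta^2+\omega_r\big)\le2-hp\Lambda. \tag{13}$$

Let $c_1,c_2$ be the two terms of (5), and let $\varepsilon=2(r-2)h\theta\sqrt{2\beta}=\eta_rc_2/(2C_r)$. Then $q(1+2\rho)^{r-2}\le q_re^{\varepsilon}$. Furthermore,

$$2(r-1)hq_r\theta^2=\eta_r\frac{c_1^2}{C_r^2}\le\eta_r\frac{c_1}{C_r}=\eta_r-2\varepsilon.$$

Since $0<2-hp\Lambda\le2$, it follows that

$$hq_r\big(2(r-1)\theta^2+\omega_r\big)\le2-hp\Lambda-2\varepsilon\le(2-hp\Lambda)e^{-\varepsilon},$$

which proves (13).

*Step 2: bounding $W_{t+1}$ by a squared norm.* Condition on $\mathcal F_t$ and omit the index $t$. If $W=0$, then $g=0$ by (4) and the state does not move, so suppose $W>0$. Let $z_i=g_i/\sqrt{\beta_i}$ if $\beta_i>0$, and $z_i=0$ otherwise. By (4), $B^{1/2}z=g$ and $\|z\|^2\le2V$. The upper bound in (12) then gives $W_{t+1}\le\|X\|^2$, where

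$$X=\Big(\theta(\mu+H+\mathbf 1^T\delta),\ \ z+B^{1/2}\delta,\ \ \sqrt{2V-\|z\|^2}\Big)\in\mathbb R^{n+2}.$$

By (10), $X=y+\sum_{\{i,j\}}w_{ij}$, where $y=\mathbb E X$ and

$$w_{ij}=h(g_i-g_j)(\xi^{ji}v_j-\xi^{ij}v_i),\qquad v_i=(\theta,\sqrt{\beta_i}\,e_i,0).$$

The vectors $w_{ij}$ are centered and independent across edges. The mean satisfies

$$\|y\|^2=W-2hpQ+h^2p^2g^TLBLg\le W-hp(2-hp\Lambda)Q. \tag{14}$$

*Step 3: application of Lemma 2.* We have $|\xi^{ij}|\le1$ and $|\xi^{ji}-\xi^{ij}|\le1$. By (4), $(g_i-g_j)^2\le4\beta V\le2\beta W$. Therefore

$$\|w_{ij}\|^2\le2h^2\beta(\theta^2+2\beta)W\le\rho^2W.$$

The covariance of $w_{ij}$ is $h^2pq(g_i-g_j)^2(v_iv_i^T+v_jv_j^T)$. The Gram matrix of $v_i,v_j$ is the $2\times2$ matrix $\theta^2\mathbf 1\mathbf 1^T+\operatorname{diag}(\beta_i,\beta_j)$. Hence $v_iv_i^T+v_jv_j^T$ has trace $2\theta^2+\beta_i+\beta_j$ and norm at most $2\theta^2+\max(\beta_i,\beta_j)$. In the notation of Lemma 2,

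$$\sum_{\{i,j\}}\tau_{ij}\le h^2pq\big(2(r-1)\theta^2+\omega_r\big)Q.$$

Together with (13) and (14), this verifies the hypothesis of Lemma 2 with $R=\sqrt W$. We conclude that $\mathbb E[W_{t+1}^{r/2}\mid\mathcal F_t]\le W_t^{r/2}$.

*Step 4: conclusion.* We have $W_t\ge\theta^2(\mu+H_t)^2$ and $W_0=\theta^2(\mu^2+C_r^2)$, which gives (6). Ville's inequality states that $\mathbb P(\sup_tY_t\ge c)\le\mathbb E[Y_0]/c$ for a nonnegative supermartingale $Y_t$ and $c>0$. For $\mu\ge0$ it yields

$$\mathbb P\Big(\sup_tH_t\ge s\Big)\le\Big(\frac{\mu^2+C_r^2}{(\mu+s)^2}\Big)^{r/2}.$$

Choosing $\mu=C_r^2/s$, as in the classical proof of Cantelli's inequality, gives (7). For the other sign, take $\mu=-C_r^2/s$. $\square$

For $r=2$, the theorem reads $\mathbb E[H_t^2]\le C_2^2=4hq\Delta/\eta_2$. Since $\eta_2\ge\eta$, the first bound in (3) holds under Assumption 1 alone. The range of step-sizes can also be much larger. On a star where one leaf has $\beta_i=1$ and all other agents have $\beta_i=1/n$, we have $\Lambda\le2$ and $\omega_2\le2$. Every $h<1$ is then admissible, whereas (3) needs $h<2/(pn+2q)$.

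For $r>2$, the second term of (5) does not vanish as $p\to1$. However, Steps 2 to 4 show that $C_r^2$ can be replaced by $2\Delta/\theta^2$ for any $\theta>0$ satisfying (13). If $h\Lambda<2$, any fixed $\theta$ satisfies (13) for $p$ close to $1$. In that case $\sup_t\|H_t\|_r\to0$ as $p\to1$, for every $r$.

### 3.2 Exponential Tails

For given $h$ and $p$, Theorem 1 covers a bounded range of orders $r$, and Section 5 shows that some such restriction is necessary. It disappears when the marginal costs obey a maximum principle. The next proof uses the exponential supermartingale method of (Freedman, 1975), with $V_t$ in the role of the compensator.

**Theorem 2.** *Let Assumption 1 hold. Suppose that $\eta_2>0$ and $h\beta_id_i\le1$ for all $i$, and let $M=\max_i|f_i'(x_{0,i})-\zeta|$. Then, for every $s>0$ and each choice of sign,*

$$\mathbb P\Big(\sup_{t\ge0}\pm H_t\ge s\Big)\le\exp\left(-\frac{s^2}{2C_2^2+2hMs\,(4q/\eta_2+2/3)}\right). \tag{15}$$

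**Proof.** Convexity and smoothness give

$$g_{t+1,i}=g_{t,i}-hk_{t,i}\sum_{j:(i,j)\in E}\gamma_t^{ij}(g_{t,i}-g_{t,j})$$

for some $k_{t,i}\in[0,\beta_i]$. Because $h\beta_id_i\le1$, this is a convex combination of the entries of $g_t$. Thus $|g_{t,i}|\le M$ for all $t$, all $i$ and every pattern of losses.

Define

$$k=\frac{2hM}3,\quad v=\frac{4hq(\Delta+Ms)}{\eta_2},\quad \ell=\frac s{v+ks},\quad \nu=\frac{2hq\ell^2}{\eta_2(1-k\ell)}.$$

Then $k\ell<1$ and $\nu(\Delta+Ms)=\ell s/2$, so $\ell-\nu M>0$. Let $Z_t=\pm(\ell-\nu M)H_t+\nu V_t$.

Condition on $\mathcal F_t$. Changing the single variable $\gamma_t^{ij}$ moves only $x_{t+1,i}$, by the amount $h|g_i-g_j|$. We have $|F_i'|\le M$ at both positions, and hence between them by monotonicity. Therefore $Z_{t+1}$ changes by at most $\ell h|g_i-g_j|$.

Now reveal the variables $\gamma_t^{ij}$ one at a time. The Doob martingale of $Z_{t+1}$ has increments $c_{ij}\xi^{ij}$, where $c_{ij}$ depends only on the variables already revealed and $|c_{ij}|\le\ell h|g_i-g_j|\le3k\ell$. The exponential series and $m!\ge2\cdot3^{m-2}$ give

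$$\log\mathbb E\,e^{c\xi^{ij}}\le\frac{pqc^2}{2(1-|c|/3)}\qquad\text{for }|c|<3.$$

Applying this successively to all ordered pairs and using Lemma 1, we find

$$\log\mathbb E[e^{Z_{t+1}}\mid\mathcal F_t]\le Z_t-\frac{\nu hp\,\eta_2}{2}Q_t+\frac{h^2pq\,\ell^2}{1-k\ell}Q_t=Z_t.$$

So $e^{Z_t}$ is a supermartingale. Since $V_t\ge0$, Ville's inequality bounds the probability in (15) by $\exp(\nu\Delta-(\ell-\nu M)s)=\exp(-\ell s/2)$, which is the right-hand side of (15). $\square$

As an illustration, consider growing networks that satisfy the hypotheses of Theorem 2 with fixed $h$ and $p$, with $M$ and $1/\eta_2$ bounded, and with $\Delta=O(n)$. The probability that the violation per agent ever exceeds a fixed level is then exponentially small in $n$, whatever the spectral gap. A mean square bound gives only $O(1/n)$.

## 4. ERROR ON THE EXPECTED COST FUNCTION

The excess cost that remains in the limit is caused by the violation of the budget. Quantifying this link improves the estimates of both metrics.

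**Theorem 3.** *Let Assumption 1 hold and suppose that $\eta_2>0$. Then*

$$\frac{\alpha}{2n}J_{\rm constr}\le J_{\rm funct}\le\frac\beta{2n}J_{\rm constr}, \tag{16}$$

$$\frac{4hq\Delta}{\bar\eta+2h\beta q/n}\le J_{\rm constr}\le\frac{4hq\Delta}{\eta_2+2h\alpha q/n}, \tag{17}$$

$$J_{\rm funct}\le\frac{2h\beta q}{n\eta_2+2h\beta q}\,\Delta. \tag{18}$$

**Proof.** Since $\mathbb E[H_t]=0$, we have $\mathbb E[V_t]=\mathbb E[f(x_t)]-f^*$. By (9), this nonnegative sequence decreases to $J_{\rm funct}$, and $\sum_t\mathbb E[Q_t]<\infty$. By (8), $\mathbb E[H_t^2]$ increases to $J_{\rm constr}=2h^2pq\sum_t\mathbb E[Q_t]$. Summing (9) gives

$$\eta_2J_{\rm constr}\le4hq(\Delta-J_{\rm funct})\le\bar\eta J_{\rm constr}. \tag{19}$$

The right inequality corresponds to Proposition 1 of (Vizuete et al., 2022) without replacements of agents.

Strong convexity gives $V_t\ge\frac\alpha2\|x_t-x^*\|^2\ge\frac\alpha{2n}H_t^2$, which proves the left inequality of (16).

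For the right inequality, let $x_t'=x^*+H_t\mathbf 1/n$. Smoothness gives $\sum_iF_i(x'_{t,i})\le\beta H_t^2/(2n)$. The vector $x_t-x_t'$ is the projection of $x_t-x^*$ on $\mathbf 1^\perp$. Hence, by convexity,

$$V_t\le\frac\beta{2n}H_t^2+g_t^T(x_t-x_t')\le\frac\beta{2n}H_t^2+\sqrt{Q_t/\lambda_2}\,\|x_t-x^*\|. \tag{20}$$

By (11) and the summability of $\mathbb E[Q_t]$,

$$\mathbb E\|x_t-x_0\|^2\le t\sum_{s<t}\mathbb E\|x_{s+1}-x_s\|^2=O(t).$$

Summability also implies $\liminf_t t\,\mathbb E[Q_t]=0$. By the Cauchy–Schwarz inequality, the mean of the last term of (20) tends to zero along a subsequence. This proves (16).

Substituting (16) in (19) gives (17). Finally, (16) and (19) give $J_{\rm funct}\le\frac{2h\beta q}{n\eta_2}(\Delta-J_{\rm funct})$, which is (18). $\square$

Whenever $\alpha>0$ and $\eta>0$, the upper bounds in (17) and (18) are strictly smaller than those in (3). For (18), this follows from $\eta_2\ge\eta$ and $\eta+2h\beta q/n<2-h\alpha p\lambda_2$. If $h\Lambda<2$, the bound (18) vanishes as $p\to1$ on every graph. The cost bound in (3) does so only for complete graphs with $\alpha=\beta$.

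For identical quadratic costs, the upper bound in (17) reduces to the one given by Theorem 1 of (Frasca and Hendrickx, 2013b). If the graph is also complete, the two sides of (17) coincide.

## 5. TIGHTNESS OF THE BOUNDS

We begin with the constant of Theorem 1.

**Proposition 1.** *Under the hypotheses of Theorem 1, any constant $C$ that can replace $C_r$ in (6) satisfies $C^2\ge(r-1)J_{\rm constr}$. Moreover, when all other data are fixed,*

$$\lim_{h\to0}\frac{C_r^2}{(r-1)J_{\rm constr}}=1.$$

**Proof.** For fixed $t$, the variable $H_t$ is bounded and centered. Thus $\|\mu+H_t\|_r^2=\mu^2+(r-1)\mathbb E[H_t^2]+O(1/\mu)$ as $\mu\to\infty$, which gives the first claim. As $h\to0$, we have $C_r^2\sim2(r-1)hq\Delta$ by (5) and $J_{\rm constr}\sim2hq\Delta$ by (17). $\square$

Letting first $h\to0$ and then $r\to\infty$ in (7), we obtain a Gaussian tail bound with the true variance:

$$\limsup_{h\to0}\ \mathbb P\Big(\sup_t\pm H_t\ge s\sqrt{J_{\rm constr}}\Big)\le e^{-s^2/2}.$$

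To test the condition $\eta_r>0$, we use two families of instances, both with $x_0=e_1$ and $b=1$.

- **(S)** The graph is a star centered at agent $1$, with $f_1(s)=\beta s^2/2$ and $f_j=0$, $\beta_j=0$ for $j\ne1$. Here $\Lambda=(n-1)\beta$ and $\omega_r=(r-1)\beta$.
- **(K)** The graph is complete and $f_i(s)=\beta s^2/2$ for all $i$. Here $\Lambda=n\beta$ and $\omega_r=r\beta$.

**Proposition 2.** *(a) In (S), $J_{\rm constr}=C_2^2$ if $\eta_2>0$, and $J_{\rm constr}=\infty$ otherwise.*

*(b) Fix $p$, $\beta$, $r\ge2$ and $\kappa>0$, and let $h=2/(p\Lambda+\kappa q\beta)$. The following hold for all sufficiently large $n$. If $\kappa<r-1$, then $\sup_t\|H_t\|_r=\infty$ in both (S) and (K). If $\kappa>r-1$ in (S), or $\kappa>r$ in (K), then $\eta_r>0$.*

**Proof.** Let $N$ be the number of packets that agent $1$ receives at time $t$. It is binomial with parameters $n-1$ and $p$, and independent of $\mathcal F_t$.

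In (S), put $u_t=x_{t,1}$. Then $u_{t+1}=(1-h\beta N)u_t$ and $Q_t=(n-1)\beta^2u_t^2$. We have $Q_0=2\Lambda\Delta$ and $\mathbb E[(1-h\beta N)^2]=1-hp\Lambda\eta_2$. By (8),

$$J_{\rm constr}=4h^2pq\Lambda\Delta\sum_{t\ge0}(1-hp\Lambda\eta_2)^t,$$

which proves (a).

In (K), put $u_t=x_{t,1}-\mathbf 1^Tx_t/n$. Then $Q_t\ge n\beta^2u_t^2$ and $\sum_j(x_{t,1}-x_{t,j})=nu_t$. By symmetry, $\mathbb E[\xi^{1j}\mid N]=(N-\mathbb EN)/(n-1)$, while the $\xi^{ij}$ with $i\ne1$ are independent of $N$. From (10) we get

$$\mathbb E[u_{t+1}\mid\mathcal F_t,N]=\big(1-hp\Lambda-h\beta(N-\mathbb EN)\big)u_t.$$

This identity also holds in (S). For the step-size in (b), its right-hand side equals $-(1+U)u_t$, where $U=h\beta(N-\mathbb EN-\kappa q)$. Conditional Jensen's inequality then gives

$$\mathbb E|u_t|^r\ge\big(\mathbb E|1+U|^r\big)^t|u_0|^r,\qquad u_0\neq0.$$

As $n\to\infty$, we have $h\beta=2/(pn)+O(n^{-2})$, and so

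$$\mathbb EU=-\kappa qh\beta,\qquad\mathbb E[U^2]=2qh\beta+O(n^{-2}).$$

Hoeffding's inequality gives $\mathbb E|U|^m=O(n^{-m/2})$ for each fixed $m$. The remainder of the second-order expansion of $|1+U|^r$ is at most a constant times $|U|^3+|U|^{r+3}$. Therefore

$$\mathbb E|1+U|^r=1+rqh\beta\,(r-1-\kappa)+O(n^{-3/2}).$$

If $\kappa<r-1$, this exceeds $1$ for large $n$, and then $\mathbb E[Q_t^{r/2}]\to\infty$ as $t\to\infty$. By (8) and Jensen's inequality,

$$\mathbb E|H_{t+1}-H_t|^r\ge\mathbb E\big[(2h^2pq\,Q_t)^{r/2}\big]\to\infty,$$

so $\|H_t\|_r$ is unbounded.

The last claim follows from $\eta_r=h(\kappa q\beta-q_r\omega_r)$ and the fact that $q_r\to q$ as $n\to\infty$. $\square$

On large stars, Theorem 1 therefore identifies the critical value $\kappa=r-1$ for every $r\ge2$. In (K), the hypotheses of (3) hold exactly when $\kappa>2$. For each $r>3$, taking $2<\kappa<r-1$ gives instances that satisfy those hypotheses and have an unbounded moment of order $r$. Exponential concentration is thus false under those hypotheses alone, and the degree condition of Theorem 2 cannot simply be removed.

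## 6. CONCLUSION

For smooth convex costs and independent packet losses, we bounded the moments and the tails of the constraint violation under explicit step-size conditions. The moment inequality has an asymptotically optimal constant for small step-sizes, and its step-size condition is asymptotically exact on a family of stars. We also obtained two-sided mean square estimates and a sharper bound on the expected cost.

We do not claim that the condition $\eta_r>0$ is necessary on each given graph. For complete graphs with identical costs, Proposition 2 leaves the interval $r-1\le\kappa\le r$ undecided. Losses that are correlated in time are another open case, since $H_t$ is then no longer a martingale in general.

## REFERENCES

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2), 335–402.

Doostmohammadian, M., Khan, U.A., Aghasi, A., and Charalambous, T. (2022). Distributed constraint-coupled optimization over lossy networks. arXiv:2208.14116.

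Durmus, A., Moulines, E., Naumov, A., Samsonov, S., Scaman, K., and Wai, H.T. (2021). Tight high probability bounds for linear stochastic approximation with fixed stepsize. arXiv:2106.01257.

Fagnani, F. and Zampieri, S. (2009). Average consensus with packet drop communication. *SIAM Journal on Control and Optimization*, 48(1), 102–133.

Frasca, P. and Hendrickx, J.M. (2013a). Large network consensus is robust to packet losses and interferences. In *European Control Conference*, 1782–1787.

Frasca, P. and Hendrickx, J.M. (2013b). On the mean square error of randomized averaging algorithms. *Automatica*, 49(8), 2496–2501.

Freedman, D.A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3(1), 100–118.

Huang, D., Niles-Weed, J., Tropp, J.A., and Ward, R. (2022). Matrix concentration for products. *Foundations of Computational Mathematics*, 22, 1767–1799.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131, 207–248.

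Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1679–1706.

Preciado, V.M., Tahbaz-Salehi, A., and Jadbabaie, A. (2010). On asymptotic consensus value in directed random networks. arXiv:1004.3527.

Ricard, É. and Xu, Q. (2016). A noncommutative martingale convexity inequality. *Annals of Probability*, 44(2), 867–882.

Vanka, S., Gupta, V., and Haenggi, M. (2009). On consensus over stochastically switching directed topologies. In *American Control Conference*.

Vizuete, R., Frasca, P., and Panteley, E. (2022). Gradient descent for resource allocation with packet loss. In *9th IFAC Conference on Networked Systems (NecSys)*, 109–114.

Wang, J. and Elia, N. (2012). Distributed averaging under constraints on information exchange: emergence of Lévy flights. *IEEE Transactions on Automatic Control*, 57(10), 2435–2449.

Xiao, L. and Boyd, S. (2006). Optimal scaling of a gradient method for distributed resource allocation. *Journal of Optimization Theory and Applications*, 129(3), 469–488.
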